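# Edge pricing for elastic demands: nonlinear tax sensitivity and the exact role of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karakostas and Kolliopoulos proved that edge taxes can make heterogeneous selfish users with elastic demands route the realized demand at minimum total latency. We extend their theorem to a compact continuum of user types, to monotone demands that may be unbounded or set-valued, and to nonlinear tax disutilities that satisfy a growth condition. We also determine which continuous nondecreasing latency functions $l$ the theorem can allow: $xl(x)$ must be convex, and $l$ must have no kink where an initial flat piece ends. For strictly increasing latencies without convexity, we find the exact worst-case additive loss. For bounded demands and concave disutilities that agree up to scale, we find the exact growth condition, which just excludes the logarithm. Finally, computing optimal taxes is PPAD-hard, already under the hypotheses of the original theorem.

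## 1 Introduction

Consider a network shared by many users, each of whom sends a negligible amount of traffic along a path of least cost. The resulting steady state, a *Wardrop equilibrium*, usually fails to minimize the total latency. The standard remedy is to tax the edges [3]. Two features make the choice of taxes difficult. Users are *heterogeneous*, so the same tax deters them to different degrees. Demands are *elastic*, so the traffic to be routed changes with the taxes.

For fixed demands and costs linear in money, optimal taxes are well understood. Cole, Dodis and Roughgarden [5] proved that they exist for one commodity. The multicommodity case is due to Yang and Huang [14], Fleischer, Jain and Mahdian [6], and Karakostas and Kolliopoulos [9]. Marcotte and Zhu [12] treat a continuum of user classes. Harks [8] develops a general duality framework for costs that are quasilinear in money.

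For elastic demands, the strongest result we know is Theorem 1 of Karakostas and Kolliopoulos [10]. It gives taxes under which every equilibrium minimizes the total latency for the demands of that equilibrium. It assumes that

- there are finitely many user classes, each with a cost linear in the tax paid;
- the demand function $D$ is continuous, positive and bounded, and $-D$ is monotone;
- each latency $l_e$ is continuous and strictly increasing, and $xl_e(x)$ is convex and continuously differentiable.

We keep their notion of optimality, so we do not compare flows that serve different demands. For the different objective that includes the benefit of participating, optimal common taxes need not exist [4, 10].

Our main result is Theorem 1 in Section 3. It allows a compact space of user types and monotone demands that vanish, jump (as upper semicontinuous correspondences) or are unbounded. A user may feel a nonlinear function of the total tax on her path, subject to a growth condition that is stronger when demands are unbounded. Such costs are not additive over edges (cf. [7]), and the linear programs of [6, 9, 14] do not describe them. To our knowledge this part is new even for fixed demands.

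The latencies need only be *regular*, a class that includes all continuous strictly increasing functions and all constants. We bound the excess total latency by the sum, over the edges, of the distance from $xl_e(x)$ to its convex envelope. In the convex case the taxes are therefore exactly optimal.

Section 4 shows that this bound is tight for every regular latency function, and characterizes the latencies for which optimal taxes always exist. In particular, convexity cannot be dropped from the theorem of [10], although fixed demands do not need it [6, 9]. The section also treats disutilities that are multiples of one concave function $g$. For bounded demands, the theorem holds for these exactly when $g(2t)-g(t)$ is unbounded.

The complexity of finding the taxes is left unresolved in [10, Section 5]. In Section 5 we prove PPAD-hardness for affine latencies and four tax sensitivities.

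## 2 Preliminaries

**The model:** Let $G=(V,E)$ be a directed network with $m$ edges. Each edge has a continuous nondecreasing *latency function* $l_e:\mathbb R_+\to\mathbb R_+$. Commodity $i\in\{1,\dots,k\}$ has a nonempty set $\mathcal P_i$ of simple paths, and $\mathcal P$ is the disjoint union of these sets. For $b\in\mathbb R^E$ put $b(P)=\sum_{e\in P}b_e$. For $p\in\mathbb R^{\mathcal P}$ put $p_e=\sum_{P\ni e}p_P$. A path $P\in\mathcal P_i$ is *$w$-shortest* if it minimizes $w(P)$ over $\mathcal P_i$.

The *user types* form a compact metric space $\Theta$, partitioned into nonempty compact sets $\Theta_1,\dots,\Theta_k$. A type $\theta\in\Theta_i$ chooses from $\mathcal P_\theta:=\mathcal P_i$. Its *disutility* is an increasing bijection $g_\theta:\mathbb R_+\to\mathbb R_+$, and $g_\theta(t)$ is jointly continuous in $(\theta,t)$. Disutilities $g_\theta(t)=a(\theta)t$ are *linear*, with *sensitivity* $a(\theta)$. Given edge latencies $\lambda\in\mathbb R_+^E$ and taxes $b\in\mathbb R_+^E$, the cost of type $\theta$ is

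$$u^{\lambda,b}(\theta)=\min_{P\in\mathcal P_\theta}\{\lambda(P)+g_\theta(b(P))\}.$$

The minimizers are the *cheapest* paths of $\theta$. Let $u^0$ be the cost function for $\lambda_e=l_e(0)$ and $b=0$.

**Definition 1** A *monotone demand* assigns to each continuous $u\ge u^0$ on $\Theta$ a nonempty convex set $D(u)$ of finite nonnegative Borel measures on $\Theta$, such that:

- (D1) if $u_n\to u$ uniformly and $\nu_n\in D(u_n)$, then a subsequence of $(\nu_n)$ converges weakly to a member of $D(u)$;
- (D2) $\int(u-u')\,d(\nu-\nu')\le0$ whenever $\nu\in D(u)$ and $\nu'\in D(u')$.

The demand is *bounded* if these measures have uniformly bounded mass.

For finite $\Theta$, measures are vectors. Every continuous nonnegative function $D$ with $(u-u')^T(D(u)-D(u'))\le0$ is then a monotone demand.

A *flow* $f$ is a finite nonnegative Borel measure on the compact set $S=\bigcup_i\Theta_i\times\mathcal P_i$. We write $\nu_f$ for its marginal on $\Theta$, $f_P$ for its mass on path $P$, and $l(f)$ for the vector $(l_e(f_e))_e$. The flow is an *equilibrium for $b$* if $\nu_f\in D(u^{l(f),b})$ and $f$ is concentrated on pairs $(\theta,P)$ in which $P$ is cheapest for $\theta$ under $l(f)$ and $b$.

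The social cost is $C(f)=\sum_ef_el_e(f_e)$. Let $\mathrm{OPT}(f)$ be the least social cost of a flow with the same *commodity totals* $\sum_{P\in\mathcal P_i}f_P$. The *loss* of $f$ is $C(f)-\mathrm{OPT}(f)$. A tax vector is *optimal* if it has an equilibrium and all its equilibria have loss zero.

**Definition 2** A latency function $l$ is *regular* if, for some $\zeta\in[0,\infty]$, it is constant up to $\zeta$, strictly increasing beyond $\zeta$, and differentiable at $\zeta$ in case $0<\zeta<\infty$.

For any latency function $l$, put $c(x)=xl(x)$. Let $\breve c$ be the greatest convex minorant of $c$ on $\mathbb R_+$, and define

$$\kappa(l)=\sup_{x\ge0}\,(c(x)-\breve c(x))\in[0,\infty].$$

**Definition 3** For $0<\epsilon<1$ and $T>0$ let

$$\omega_\epsilon(T)=\min_{\theta\in\Theta}\ \min_{0\le s\le(1-\epsilon)T}\big(g_\theta(s+\epsilon T)-g_\theta(s)\big),\qquad \bar g(T)=\max_{\theta\in\Theta} g_\theta(T).$$

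The users are *responsive* if $\limsup_{T\to\infty}\omega_\epsilon(T)=\infty$ for every $\epsilon$. They are *uniformly responsive* if $\limsup_{T\to\infty}\omega_\epsilon(T)/\bar g(T)>0$ for every $\epsilon$.

Since $\bar g(T)\to\infty$, the second condition implies the first. For continuous $a>0$ and any $\rho>0$, the disutilities $a(\theta)t^\rho$ are uniformly responsive, and the disutilities $a(\theta)\ln^{1+\rho}(1+t)$ are responsive. Every family of convex disutilities is also responsive.

## 3 The elastic demand problem with nonlinear disutilities

**Theorem 1** *Let the latency functions be regular and let $D$ be a monotone demand. Suppose that either (i) $D$ is bounded and the users are responsive, or (ii) the users are uniformly responsive. Then there is a tax vector $b\in\mathbb R_+^E$ that has an equilibrium, and every equilibrium $f$ for $b$ minimizes $\sum_e\breve c_e(f_e)$ among the flows with its commodity totals. Consequently*

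$$C(f)\le \mathrm{OPT}(f)+\sum_{e\in E}\kappa(l_e).\tag{1}$$

*In particular, $b$ is optimal if every $xl_e(x)$ is convex.*

The following special case already contains Theorem 1 of [10].

**Corollary 1** *Suppose that there are finitely many types with linear disutilities, that every $l_e$ is regular with $xl_e(x)$ convex, and that $D$ is a continuous nonnegative function with $-D$ monotone. Then optimal taxes exist.*

### 3.1 Proof of Theorem 1

We first state two basic lemmata and use them to reduce Theorem 1 to an existence statement, Theorem 2. We then prove Theorem 2 by a fixed-point argument. The proofs of all lemmata are collected in Section 3.2.

Since $0\le\breve c_e\le c_e$, the convex function $\breve c_e$ vanishes at $0$ and is continuous and nondecreasing. For $x>0$, let $W_e(x)$ be the closed interval between its left and right derivatives at $x$. Let $W_e(0)$ consist of its right derivative at $0$. The members of $W_e(x)$ are nonnegative subgradients. The correspondence $W_e$ has a closed graph and is bounded on bounded sets.

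**Lemma 1** *If $l_e$ is regular and $l_e(x)=l_e(x')$, then $W_e(x)=W_e(x')$.*

The next lemma adapts the uniqueness argument of Aashtiani and Magnanti [1].

**Lemma 2** *Any two equilibria $f,f'$ for the same taxes satisfy $l(f)=l(f')$.*

**Theorem 2** *Under the hypotheses of Theorem 1, there are taxes $b\ge0$, an equilibrium $f$ for $b$, and numbers $w_e\in W_e(f_e)$ such that every cheapest path of every type is $w$-shortest.*

To deduce Theorem 1, let $f'$ be any equilibrium for this $b$. By Lemma 2 it has the same cheapest paths as $f$, so it uses only $w$-shortest paths. By Lemma 1, $w_e\in W_e(f'_e)$. Hence every flow $h$ with the commodity totals of $f'$ satisfies

$$\sum_e\breve c_e(h_e)-\sum_e\breve c_e(f'_e)\ \ge\ \sum_ew_e(h_e-f'_e)\ \ge\ 0.$$

Inequality (1) follows from $\breve c_e\le c_e\le\breve c_e+\kappa(l_e)$.

**Proof of Theorem 2:** As in [1, 10], we confine the variables to a box and show that the confinement does no harm. To handle nonlinear disutilities, we measure preferences in money at a fixed cost level. This device is the Hicksian valuation of Baldwin, Edhan, Jagadeesan, Klemperer and Teytelboym [2].

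*Step 1: the box.* Put $\epsilon=1/(2m\cdot m!)$, and fix a probability measure $\eta$ with full support on $\Theta$.

**Lemma 3** *There is $T>2+2m\cdot m!$ such that $\Lambda:=\omega_\epsilon(T)/(2m)$ exceeds every $l_e(0)$ and has the following property. Let $f$ be a flow, let $\lambda_e=\min\{\Lambda,l_e(f_e)\}$, let $b\ge0$ satisfy $b(P)\le T$ for all $P$, and let $u=u^{\lambda,b}$. If $\nu_f\in D(u)+\delta\eta$ for some $\delta\in[0,1]$, and $\lambda(P)\le u(\theta)$ for $f$-almost all $(\theta,P)$, then $\lambda=l(f)$.*

Fix these $T$ and $\Lambda$, and put $K=(T-1)/m$. The lower bound on $T$ gives

$$m!\,(\epsilon T+1)<K.\tag{2}$$

A *state* is a triple $(\lambda,\beta,w)$ of edge vectors with $l_e(0)\le\lambda_e\le\Lambda$, $0\le\beta_e\le K$ and $w_e\ge0$. It determines

$$b=\beta+\frac{w}{1+\|w\|_1},\qquad u=u^{\lambda,b}.\tag{3}$$

Note that $b(P)\le mK+1=T$ for every path. The second summand of $b$ will break ties in favor of $w$-shortest paths.

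*Step 2: preferences in money.* Extend $g_\theta$ to $\mathbb R$ by setting $g_\theta(t)=m\Lambda t$ for $t<0$. In a given state, define

$$\tau(\theta,P)=g_\theta^{-1}\big(u(\theta)-\lambda(P)\big).$$

This is the tax at which $P$ would cost type $\theta$ exactly $u(\theta)$. It is jointly continuous in the state and in $(\theta,P)$, because $s<g_\theta^{-1}(v)<t$ is equivalent to the open condition $g_\theta(s)<v<g_\theta(t)$. Moreover,

$$-1\le\tau(\theta,P)\le b(P),\quad\text{and}\quad \tau(\theta,P)=b(P)\iff P\text{ is cheapest for }\theta.\tag{4}$$

Say that $\theta$ *prefers* $P$ if $P$ maximizes $\tau(\theta,P)-\beta(P)$ over $\mathcal P_\theta$.

**Lemma 4** *If $\theta$ prefers $P$, then $\lambda(P)\le u(\theta)$, and $\beta(P)-\beta(Q)\le\epsilon T+1$ for all $Q\in\mathcal P_\theta$.*

*Step 3: a fixed point.* All functions $u$ arising from states lie in a compact subset of the domain of $D$. By (D1), some number $N$ bounds the masses of the measures in $D(u)+\eta$ for all these $u$. Let $\bar w$ bound $W_e(x)$ for all $e$ and all $x\le N$.

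Let $Z$ consist of the tuples $(\lambda,\beta,w,p,y)$ in which $(\lambda,\beta,w)$ is a state with all $w_e\le\bar w$, and $p,y\in\mathbb R_+^{\mathcal P}$ each have coordinate sum at most $N$. This set is compact, convex and finite-dimensional. Fix $\delta\in(0,1]$. Map each tuple to the set of all $(\lambda',\beta',w',p',y')$ such that:

1. $\lambda'_e=\min\{\Lambda,l_e(p_e)\}$ for all $e$;
2. $\beta'$ maximizes $\sum_e\beta'_e(p_e-y_e)$ over $[0,K]^E$;
3. $w'_e\in W_e(y_e)$ for all $e$;
4. $p'=(f_P)_P$ for a flow $f$ that is concentrated on preferred pairs and has $\nu_f\in D(u)+\delta\eta$;
5. $y'$ has the commodity totals of $p$ and uses only $w$-shortest paths.

The values are convex subsets of $Z$. They are nonempty: in item 4, send each type to its first preferred path in a fixed order, which is a Borel rule.

The graph is closed. This is immediate for all items except the fourth. For that item, let $r(\theta,P)\ge0$ be the amount by which $\tau(\theta,P)-\beta(P)$ falls short of its maximum over $\mathcal P_\theta$. A flow is concentrated on preferred pairs exactly when $\int r\,df=0$. Along a convergent sequence of states, $r$ and $u$ converge uniformly. The corresponding flows have mass at most $N$ on the compact set $S$, so a subsequence converges weakly. The limit satisfies $\int r\,df=0$, and it satisfies the demand condition by (D1).

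Kakutani's theorem now gives a fixed point $(\lambda,\beta,w,p,y)$. Let $f$ be a flow witnessing item 4. Lemmata 3 and 4 give $\lambda=l(f)$.

*Step 4: the users take $w$-shortest paths.* The following estimate does not depend on the number of types. Like the tax bound of [6], it rests on Cramer's rule.

**Lemma 5** *Let $p,y\in\mathbb R_+^{\mathcal P}$ have equal commodity totals, and let $\beta$ maximize $\sum_e\beta_e(p_e-y_e)$ over $[0,K]^E$. Suppose that $0\le\sigma<K/m!$, and that $\beta(P)-\beta(Q)\le\sigma$ whenever $P,Q$ belong to the same commodity and $p_P>0$. Then $p_e\le y_e$ for all $e$.*

By Lemma 4 and (2), this applies with $\sigma=\epsilon T+1$. Thus $f_e\le y_e$ for all $e$. Since $w\ge0$ and $y$ uses only $w$-shortest paths, we must have $\sum_ew_ef_e=\sum_ew_ey_e$. So $f$ uses only $w$-shortest paths, and $w_e=0$ whenever $f_e<y_e$. In that case $0\in W_e(y_e)$, so $\breve c_e$ vanishes on $[0,y_e]$ and $0\in W_e(f_e)$. Hence $w_e\in W_e(f_e)$ on every edge.

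Call $(\theta,P)$ *good* if $\theta$ prefers $P$ and $P$ is $w$-shortest. The set of types that belong to a good pair is closed and has full $\nu_f$-measure. As $\nu_f\ge\delta\eta$ and $\eta$ has full support, this set is all of $\Theta$. We have shown that

- (A) $\lambda=l(f)$, and $w_e\in W_e(f_e)$ for all $e$;
- (B) $\nu_f\in D(u)+\delta\eta$, and $f$ is concentrated on good pairs;
- (C) every type belongs to a good pair.

*Step 5: removing $\delta$.* The set $Z$ does not depend on $\delta$. Take a sequence $\delta\to0$ along which the states converge and the flows converge weakly. Properties (A) and (B) pass to the limit, with $\delta=0$, by the closedness arguments of Step 3. So does (C), since for each type some one path is good infinitely often.

In the limit state, (4) says that the cheapest paths of $\theta$ are the maximizers of

$$\tau(\theta,P)-b(P)=\big(\tau(\theta,P)-\beta(P)\big)-\frac{w(P)}{1+\|w\|_1}.$$

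By (C), a single path maximizes the first term and minimizes $w(P)$. Therefore $P$ is cheapest for $\theta$ if and only if $(\theta,P)$ is good. Every cheapest path is thus $w$-shortest, and $f$ is an equilibrium by (A) and (B). □

### 3.2 Proofs of Lemmata 1–5

**Proof of Lemma 1** Assume $x\ne x'$. Then both points are at most $\zeta$, and $\zeta>0$. For all $t\ge0$ we have $l_e(0)t\le\breve c_e(t)\le c_e(t)$. By regularity, the two outer functions have the same value and derivative at every $t\le\zeta$. Hence $W_e(x)=W_e(x')=\{l_e(0)\}$. □

**Proof of Lemma 2** Let $\lambda,u$ and $\lambda',u'$ be the latencies and costs of $f$ and $f'$. The function $\lambda(P)+g_\theta(b(P))-u(\theta)$ is nonnegative on $S$ and vanishes $f$-almost everywhere. Its integral against $f-f'$ is therefore at most $0$. Add the symmetric inequality. The tax terms cancel, and (D2) gives

$$\sum_e(\lambda_e-\lambda'_e)(f_e-f'_e)\le\int(u-u')\,d(\nu_f-\nu_{f'})\le0.$$

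Each summand on the left is nonnegative, so each is zero. This forces $\lambda_e=\lambda'_e$. □

**Proof of Lemma 3** In case (i), all flows in question have mass at most some $M$ that does not depend on $T$. Responsiveness gives arbitrarily large $T$ with $\Lambda>\max_el_e(M)$, and this suffices.

In case (ii), there is $\alpha>0$ such that $\bar g(T)\le\alpha\Lambda$ for arbitrarily large $T$. Fix $\nu^0\in D(u^0)$, and put $M=\nu^0(\Theta)+1$ and $X=2M(m+\alpha)$. Choose such a $T$ large enough that $\Lambda>2\max_el_e(X)$. For $f$-almost all $(\theta,P)$ we have $\sum_{e\in P}(\lambda_e-l_e(0))\le u(\theta)-u^0(\theta)$. Integrating, and then applying (D2) to $u$ and $u^0$, we obtain

$$\sum_ef_e(\lambda_e-l_e(0))\le\int(u-u^0)\,d\nu_f\le\int(u-u^0)\,d(\nu^0+\delta\eta)\le M\big(m\Lambda+\bar g(T)\big)\le\frac{X\Lambda}2.$$

Suppose that $l_e(f_e)\ge\Lambda$ for some $e$. Then $\lambda_e-l_e(0)>\Lambda/2$. All summands on the left are nonnegative, so $f_e\le X$. This gives $l_e(f_e)<\Lambda$, a contradiction. □

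**Proof of Lemma 4** Write $\tau_P$ for $\tau(\theta,P)$, and let $R$ be cheapest for $\theta$. By (3) and (4),

$$\tau_P-\beta(P)\ge\tau_R-\beta(R)=b(R)-\beta(R)\ge0.$$

Thus $\tau_P\ge0$, which means $\lambda(P)\le u(\theta)$.

Now let $Q\in\mathcal P_\theta$ and $s=\max\{\tau_Q,0\}$. Since $P$ is preferred and $\tau_Q\ge-1$,

$$\beta(P)-\beta(Q)\le\tau_P-\tau_Q\le\tau_P-s+1.$$

Suppose that $\tau_P\ge s+\epsilon T$. Since $\tau_P\le T$, we get $s\le(1-\epsilon)T$, and so

$$2m\Lambda=\omega_\epsilon(T)\le g_\theta(\tau_P)-g_\theta(s)\le g_\theta(\tau_P)-g_\theta(\tau_Q)=\lambda(Q)-\lambda(P)\le m\Lambda.$$

This is impossible, so $\tau_P-s<\epsilon T$. □

**Proof of Lemma 5** Suppose that $p_{e^*}>y_{e^*}$. Then $\beta_{e^*}=K$, and $p_e\ge y_e$ for every $e$ in $F=\{e:\beta_e>0\}$. Let $\chi_P$ be the incidence vector of $P$. Introduce a variable $z_{PQ}\ge0$ for each ordered pair of paths of the same commodity with $p_P>0$, and consider the system

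$$\sum_{P,Q}z_{PQ}\big(\chi_P(e)-\chi_Q(e)\big)\ \ge\ \begin{cases}1&e=e^*,\\0&e\in F\setminus\{e^*\}.\end{cases}\tag{5}$$

It is feasible. Indeed, if $d_i$ is the total of the commodity of $P$, then the choice $z_{PQ}=p_Py_Q/\big(d_i(p_{e^*}-y_{e^*})\big)$ makes the left side equal to $(p_e-y_e)/(p_{e^*}-y_{e^*})$.

Take a vertex $z$ of the feasible region. Its $r\le m$ positive coordinates solve a nonsingular $r\times r$ system with entries $0,\pm1$ and a unit vector on the right. By Cramer's rule each is at most $(r-1)!$, so $\sum z_{PQ}\le m!$. Multiplying (5) by $\beta_e$ and summing over $F$ gives

$$K\le\sum_{P,Q}z_{PQ}\big(\beta(P)-\beta(Q)\big)\le m!\,\sigma<K,$$

a contradiction. □

## 4 Tightness of the assumptions

The elastic demands in this section and the next have finitely many types and the form

$$D(u)=d^0+\sum_jh_j(\sigma_j(u))\,\nabla\sigma_j,\tag{6}$$

where each $\sigma_j$ is affine and each $h_j:\mathbb R\to\mathbb R$ is continuous, bounded and nonincreasing. Such a $D$ is continuous and bounded. It satisfies (D2) because

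$$(u-u')^T(D(u)-D(u'))=\sum_j\big(\sigma_j(u)-\sigma_j(u')\big)\big(h_j(\sigma_j(u))-h_j(\sigma_j(u'))\big)\le0.$$

We start with the latencies. The idea is that a suitable linear combination of the costs of two types on the same edge cancels the tax. Demand can then react to the latency alone.

**Theorem 3** *Let $l$ be a latency function and let $c(x)=xl(x)$.*

1. *If $c$ is not convex, then there are $\mu>0$ and an instance in which every equilibrium for every tax vector has loss at least $\mu$. The instance has one edge of latency $l$, two edges of constant latency, four types with linear disutilities, and a positive demand of the form (6). If $l$ is regular, $\mu$ can be any number in $(0,\kappa(l))$.*
2. *If $c$ is convex but $l$ is not regular, then there is an instance without optimal taxes. It has one edge of latency $l$, one edge of constant latency, and one type with linear disutility and fixed demand.*

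**Proof:** *Part 1.* Choose $p<r<q$ such that $c(r)$ lies above the chord of $c$ over $[p,q]$. Let $\gamma\ge0$ be the slope of the chord, and put $\phi(x)=c(x)-c(p)-\gamma(x-p)$. Move $p$ and $q$ to the zeros of $\phi$ nearest to $r$. Then $\phi(p)=\phi(q)=0$ and $\phi>0$ on $(p,q)$.

We have $p>0$, since otherwise $\phi(r)=r(l(r)-l(q))\le0$. We also have $l(p)<l(q)$, since otherwise $c$ is linear on $[p,q]$. So we can choose $p<r_1<r_2<r_3<q$ with $l(r_1)<l(r_2)<l(r_3)$. Put $\mu=\min_{[r_1,r_3]}\phi>0$.

The network has an edge $e=(s,v)$ of latency $l$, an edge $(v,t)$ of latency $0$, and an edge $(s,t)$ of latency $\gamma$. Let $\delta=p/4$ and $N>2q/\delta$. Type 0 travels from $s$ to $t$, types 1 and 2 from $s$ to $v$, and type 3 from $v$ to $t$. Type 2 has sensitivity $N+1$, and the others have sensitivity $1$. Define

$$\sigma_1(u)=u_1-\frac{u_2-u_1}N,\qquad\sigma_2(u)=u_0-u_3-\frac{u_2-u_1}N.$$

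For $j=1,2$, let $h_j$ equal $q$ up to $l(r_j)$, equal $0$ from $l(r_{j+1})$ on, and be linear in between. Writing $H_j=h_j(\sigma_j(u))$, take

$$D_0=\delta+H_2,\quad D_1=\delta+H_1+\frac{H_1+H_2}N,\quad D_2=\delta-\frac{H_1+H_2}N,\quad D_3=2q-H_2.$$

This demand is positive and has the form (6).

Consider an equilibrium for any taxes, and let $x$ be the flow on $e$. With $z=D_1+D_2=2\delta+H_1$ we have $z\le x\le z+D_0$. Since $(u_2-u_1)/N=b_e$, we have $\sigma_1=l(x)$. We also have $\sigma_2\le l(x)$, with equality if type 0 uses $e$, that is, if $x>z$.

If $x\le r_1$, then $H_1=q$ and $z>q>x$, which is impossible. If $x\ge r_3$, then $z=2\delta<x$, so $H_2=0$ and $x\le3\delta<p$, which is also impossible. Hence $r_1<x<r_3$.

By rerouting type 0 we can place any amount $x'\in[z,z+D_0]$ on $e$, and the social cost is $\phi(x')$ plus a constant. If $x\le r_2$, then $H_2=q$ and the interval contains $q$. If $x>r_2$, then $z=2\delta$ and the interval contains $p$. In both cases the loss is at least $\phi(x)\ge\mu$.

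Finally, $\breve c(r)$ is the infimum of the values at $r$ of the chords of $c$. So $\phi(r)$ can be made to exceed any number below $\kappa(l)$. If $l$ is regular, then $r>\zeta$, because $c=\breve c$ up to $\zeta$. Thus $l$ is strictly increasing near $r$, and the $r_j$ can be taken arbitrarily close to $r$.

*Part 2.* If $l(x)=l(x')$ with $0<x<x'$, then the convex function $c$ agrees with a linear function at $0$, $x$ and $x'$. So $l$ is constant on $[0,x']$. It follows that $l$ is constant up to some $\zeta$ and strictly increasing afterwards. As $l$ is not regular, we have $0<\zeta<\infty$, and the right derivative $c'_+(\zeta)$ exceeds $l(0)$.

Take two parallel edges, one of latency $l$ and one of constant latency $\gamma\in(l(0),c'_+(\zeta))$, and demand $2\zeta$. The unique optimal flow is $(\zeta,\zeta)$. If it is an equilibrium, then both edges are cheapest. The flow $(0,2\zeta)$ has the same latencies, so it is then an equilibrium too, and its loss is positive. □

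Disjoint unions of the instances of Part 1 show that the sum in (1) cannot be reduced. We can also add a small multiple of $x$ to the two constant latencies. The argument that $r_1<x<r_3$ is unchanged, and the loss stays positive because all flows are bounded. So the failure persists when all latencies are strictly increasing. Combining Theorems 1 and 3 gives the following.

**Corollary 2** *Let $\mathcal L$ be a family of latency functions that contains the nonnegative constants. Optimal taxes exist for all instances with latencies in $\mathcal L$, linear disutilities and monotone demand if and only if every $l\in\mathcal L$ is regular and has $xl(x)$ convex.*

We turn to the growth condition on the disutilities.

**Theorem 4** *Let $g$ be a disutility for which $g(2t)-g(t)$ is bounded. There is an instance with four nodes, affine latencies and fixed demands, in which all users have disutility $g$ and no tax vector has an equilibrium of loss zero.*

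**Proof:** Since $g(3t)\le g(4t)$, we can choose $L>\sup_t(g(3t)-g(t))$. The node set is $\mathbb Z_4$. For each $j$ there is a ring edge $(j,j+1)$ of latency $Lx$, a chord $(j,j+2)$ of latency $3L$, and one unit of demand from $j$ to $j+3$. Each commodity has three paths. Two consist of a ring edge and a chord, and the third consists of three ring edges.

Suppose that a total of $\alpha$ units takes three-edge paths. The ring edges then carry $4+2\alpha$ units in total, and the chords carry $4-\alpha$. The social cost is at least

$$L\Big(\frac{(4+2\alpha)^2}4+3(4-\alpha)\Big)=L(16+\alpha+\alpha^2),$$

with equality only if the ring loads are equal. The value $16L$ is attained when everybody takes a ring edge followed by a chord. So every optimal flow has $\alpha=0$ and load $1$ on each ring edge. Its used paths have latency $4L$, while the three-edge paths have latency $3L$.

Fix an optimal flow and any taxes. Let $P$ be a used path with the largest tax $B=b(P)$. Every ring edge lies on a used path, so its tax is at most $B$. The three-edge path of the commodity of $P$ therefore costs at most $3L+g(3B)<4L+g(B)$. Hence $P$ is not cheapest. □

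**Corollary 3** *Fix a concave disutility $g$. Consider all instances with disutilities $a(\theta)g$, bounded monotone demand, and regular latencies with $xl_e(x)$ convex. They all have optimal taxes if and only if $g(2t)-g(t)$ is unbounded.*

**Proof:** Necessity is Theorem 4. For sufficiency, let $a_{\min}=\min_\theta a(\theta)>0$. Concavity gives

$$\omega_\epsilon(T)=a_{\min}\big(g(T)-g((1-\epsilon)T)\big)\ge a_{\min}\,\epsilon\,\big(g(2T)-g(T)\big).$$

So the users are responsive, and Theorem 1 applies. □

For example, $g(t)=\ln(1+t)$ fails, although $\ln^{1+\rho}(1+t)$ is covered by Theorem 1(i) for every $\rho>0$.

## 5 The complexity of computing optimal taxes

For fixed demands and finitely many linear disutilities, optimal taxes can be obtained from an optimal flow by linear programming [6, 9, 14]. We show that elastic demands make the problem hard even when the optimal edge flow is known in advance. Klimm and Warode [11] proved PPAD-hardness of Wardrop equilibria with commodity-specific latencies. In our instances all users see the same latencies.

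We use a result of Papadimitriou and Peng [13, Theorem 4.7]. A *threshold game* consists of a directed graph on $\{1,\dots,n\}$, with in-neighborhoods $N_j$, and a threshold $t\in(0,1)$. For some constant $\epsilon\in(0,1)$, it is PPAD-hard to find $y\in[0,1]^n$ such that, for all $j$,

$$\sum_{i\in N_j}y_i>t+\epsilon\ \Rightarrow\ y_j\le\epsilon,\qquad\sum_{i\in N_j}y_i<t-\epsilon\ \Rightarrow\ y_j\ge1-\epsilon.\tag{7}$$

**Theorem 5** *For some constant $\gamma>0$, it is PPAD-hard to find taxes that have an equilibrium $f$ with $C(f)\le(1+\gamma m^{-5})\,\mathrm{OPT}(f)$. This holds for disjoint pairs of parallel edges with latencies $x$ and $x+12$, linear disutilities with sensitivities in $\{1,2,3,4\}$, and a positive piecewise linear demand given explicitly in the form (6).*

These instances satisfy all hypotheses of Theorem 1 of [10].

**Proof:** For each node $j$ of a threshold game, create a pair of parallel edges. The first has latency $x$ and the second has latency $x+12$. The pair is used by four types $(j,a)$, with sensitivities $a=1,2,3,4$. Define

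$$A_j=2u_{j1}-u_{j2}-4u_{j3}+3u_{j4},\qquad B_j=-u_{j1}+u_{j2}+u_{j3}-u_{j4},$$

$$\sigma_j=A_j+6+\sum_{i\in N_j}(B_i-2)-t.$$

Let $h(s)=\max\{-1,\min\{1,-s\}\}$ and $R=n+6$. Define $D$ by (6), with all $h_j=h$ and with $d^0=(R+3,R+3,R,R)$ on each pair. From the coefficients of the $A_j$ and $B_j$ we read off three facts:

- every type has demand at least $R-4-n=2$;
- the total demand on each pair is $4R+6$;
- types $(j,1)$ and $(j,2)$ together have demand $x^*+h(\sigma_j)$, where $x^*=2R+6$.

If the first edge of pair $j$ carries $x_j$, a direct calculation gives the loss $2\sum_j(x_j-x^*)^2$. Also $\mathrm{OPT}(f)=O(n^3)$ and $m=2n$. Put $\delta=\epsilon/(n+3)$. For a small enough constant $\gamma$, an equilibrium as in the statement therefore satisfies $|x_j-x^*|\le\delta$ for all $j$.

Let $\Delta_j$ be the tax on the first edge minus the tax on the second. Let $\Gamma_j=6-2(x_j-x^*)>0$ be the latency of the second edge minus that of the first. The first edge is cheapest for $(j,a)$ exactly when $a\Delta_j\le\Gamma_j$, and the second exactly when $a\Delta_j\ge\Gamma_j$.

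If $2\Delta_j>\Gamma_j$, only type $(j,1)$ can use the first edge, so $x_j\le x^*+1-2$. If $3\Delta_j<\Gamma_j$, the first three types use only the first edge, so $x_j\ge x^*-1+2$. Both contradict $\delta<1$. Hence

$$\Gamma_j/3\le\Delta_j\le\Gamma_j/2.\tag{8}$$

So the first edge is cheapest for $a=1,2$, and the second for $a=3,4$. Substituting the costs gives $A_j=-\Gamma_j$ and $B_j=\Delta_j$.

Let $y_j$ be the point of $[0,1]$ nearest to $\Delta_j-2$. It is computed from the taxes alone. By (8) and $|\Gamma_j-6|\le2\delta$, we have $|y_j-(\Delta_j-2)|\le\delta$. Therefore

$$\Big|\sigma_j-\Big(\sum_{i\in N_j}y_i-t\Big)\Big|\le(n+2)\delta=\epsilon-\delta.$$

If $\sum_{i\in N_j}y_i>t+\epsilon$, then $\sigma_j>\delta$. Types $(j,1)$ and $(j,2)$ then have total demand less than $x^*-\delta\le x_j$, so a type with $a\ge3$ uses the first edge. Thus $\Delta_j\le\Gamma_j/3$ and $y_j\le\delta$.

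If $\sum_{i\in N_j}y_i<t-\epsilon$, then $\sigma_j<-\delta$. The same two types then have total demand greater than $x_j$, so one of them uses the second edge. Thus $\Delta_j\ge\Gamma_j/2$ and $y_j\ge1-\delta$.

Since $\delta\le\epsilon$, the vector $y$ satisfies (7). □
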